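\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\begin{document}
\title{A note on the minimax bin-packing problem with logarithmically many distinct weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. Vil\`a and Pereira [arXiv:1402.1616] proved that the one-dimensional minimax bin-packing problem with bin size constraints is strongly NP-hard. Their reduction needs polynomially many distinct weights. We prove that the problem with $B$ bins remains strongly NP-hard when the whole instance contains at most $\log_2 B+12$ distinct weights, each of them zero or a power of two. Under the Exponential Time Hypothesis, a logarithmic number of weights is necessary for NP-hardness, and instances with $d$ distinct weights cannot be solved in time $2^{o(2^d)}$ times a pseudo-polynomial factor. We also identify a neighbouring class of instances on which the heuristic of Vil\`a and Pereira is exact.

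\section{Introduction}\label{s1}

This note concerns the one-dimensional minimax bin-packing problem with bin size constraints (MINIMAX\_BSC), a model for the assembly of parallel test forms \cite{Brusco}.

An instance consists of $T$ sets of $B$ items each. Every item is listed in the input with its weight, a non-negative integer. A solution distributes the items among $B$ groups so that every group receives one item from every set. Its value, to be minimized, is the weight of the heaviest group.

In test assembly the weights are difficulty ratings, so it is natural to ask what happens when the rating scale has few levels. The same problem arises as the permutation of the entries within the columns of a matrix \cite{CY,Haus} and as makespan scheduling with bag constraints \cite{DW}.

Vil\`a and Pereira \cite{VP} proved that the problem is NP-hard for $B=2$ and strongly NP-hard in general, using sets with a single positive item. They also gave a greedy heuristic. Strong NP-hardness holds already for $T=3$ \cite{GJ,Haus}, and Chen and Hall \cite{CH} recently extended it to three identical sets. On the positive side, Haus \cite{Haus} solved in polynomial time the case of two distinct weights, and the case in which both $T$ and the number of distinct weights are fixed.

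All these hardness results depend on having many distinct weights. Suppose that there are $n$ items and $d$ distinct weights. If $T$ is fixed, or $B$ is fixed, or every set has a single positive item, then dynamic programming over item counts solves the problem with $n^{O(d)}$ arithmetic operations. For $d=O(\log n)$, none of these cases is NP-hard unless NP has quasi-polynomial algorithms. Moreover, ordinary bin packing is solvable in polynomial time when the sizes are powers of two \cite{CGJ}.

Two lines of work are closest to ours. Jansen, Ohnesorge and Pirotton \cite{JOP} encode 3-SAT in bin packing with logarithmically many item types and derive a doubly exponential lower bound; see also \cite{KLMPS}. Their multiplicities are written in binary, and the dynamic program just mentioned shows that the bound fails when the items are listed. In discrete tomography, colouring a grid with prescribed colour counts in each row and column is NP-hard for a constant number of colours \cite{CD,DGM}. There, however, each line has its own target. In the MINIMAX\_BSC the groups are interchangeable, and the direct way of giving them different targets spends one weight on each target.

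We show that $m+O(1)$ weights are enough to give $2^m$ groups different identities and to attach arbitrary data to each identity. In section \ref{s2} we use this to prove strong NP-hardness with at most $\log_2B+12$ distinct weights, all zero or powers of two. To our knowledge, not even ordinary NP-hardness was known for $d=n^{o(1)}$. The same section shows that, under the Exponential Time Hypothesis, the number of weights in our reduction is optimal up to a lower-order term. Section \ref{s3} returns to the heuristic of \cite{VP}, and section \ref{s4} concludes.

We write $n=TB$ for the number of items, $d$ for the number of distinct weights (zero included) and $W$ for the total weight. The range $r_t$ of set $t$ is the difference between its largest and smallest weights. The optimum equals $W/B$ exactly when some solution gives all groups the same weight; we call such a solution \emph{balanced}.

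For vectors $\xi,\xi^*\in\mathbb Z^B$ we write $\xi\prec\xi^*$ ($\xi$ is \emph{majorized} by $\xi^*$) if they have the same sum and, for every $k$, any $k$ entries of $\xi$ add up to at most the sum of the $k$ largest entries of $\xi^*$. Equivalently, $\xi$ is a convex combination of rearrangements of $\xi^*$ \cite{MOA}. Since the squared Euclidean norm is strictly convex, $\xi\prec\xi^*$ implies:
\begin{itemize}
\item[(M1)] every entry of $\xi$ lies between $\min\xi^*$ and $\max\xi^*$;
\item[(M2)] $\|\xi\|^2\le\|\xi^*\|^2$, with equality only if $\xi$ is a rearrangement of $\xi^*$.
\end{itemize}

\section{Complexity}\label{s2}

We begin with the reduction. We then describe a dynamic program for instances with few distinct weights, and use it to show that the reduction is essentially optimal.

Two ingredients of the reduction are classical. The description of the line sums of a 0/1 matrix by majorization is due to Gale and Ryser (see \cite{MOA}), and tight majorization inequalities are used to transmit information in \cite{CD,DGM}. Forcing equalities through a sum of squares goes back at least to Behrend \cite{Behrend}. The main new step is Step 2 below, in which a single linear equation forces the groups to number themselves.

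\medskip
\textbf{Theorem 1}. The MINIMAX\_BSC is strongly NP-hard even if every weight is zero or a power of two, every set contains at most two distinct weights, and $d\le\log_2B+12$.

More precisely, from a 3-SAT formula with $\mu$ clauses one can construct in polynomial time such an instance with $B<20\mu$, $T=O(B^7)$ and weights at most $B^{30}$, which has a balanced solution if and only if the formula is satisfiable. In particular, $d\le\log_2\mu+17$.

\medskip
\textbf{Proof}. We reduce from the following NP-complete problem \cite{GJ}.

\emph{Problem 3-SAT}. Given $\mu\ge1$ clauses of three literals each, is there a truth assignment that satisfies all of them?

\medskip
\emph{Reformulation with quotas}. Let $B=2^m$ be the least power of two with $B\ge10\mu$, so that $16\le B<20\mu$. Split $I=\{0,\dots,B-1\}$ into pairs. Reserve a pair $\{\ell^+,\ell^-\}$ for each of the $3\mu$ occurrences $\ell$ of a literal, and two \emph{slack} pairs for each clause. The remaining pairs are \emph{padding}. We define three partitions of $I$ and give each class a quota.
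\begin{itemize}
\item The classes of $\mathcal P_0$ are the pairs, each with quota 1.
\item For each Boolean variable, with occurrences $\ell_1,\dots,\ell_k$, the partition $\mathcal P_1$ has the classes $\{\ell_i^+,\ell_{i+1}^-\}$, with indices modulo $k$. Its other classes are the slack and padding pairs. All quotas are 1.
\item For each clause, $\mathcal P_2$ has a class of five elements with quota 3. It contains $\ell^+$ for each unnegated occurrence $\ell$ in the clause, $\ell^-$ for each negated one, and one element from each of the two slack pairs of the clause. The five partners of these elements form a class with quota 2. The other classes are the padding pairs, with quota 1.
\end{itemize}
A vector $z\in\{0,1\}^I$ \emph{meets} a partition if its sum over each class equals the quota of that class.

The formula is satisfiable if and only if some $z$ meets all three partitions. Indeed, $z$ meets $\mathcal P_0$ and $\mathcal P_1$ exactly when partners have opposite values and $z(\ell^+)$ is the same for all occurrences of a Boolean variable. We read this common value as its truth value. The slack pairs can then be set so that the quotas of a clause are met exactly when the clause has at least one true literal.

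Each partition has at most $B/2$ classes, and its quotas add up to $B/2$. For $i=0,1,2$, label the classes of $\mathcal P_i$ with distinct numbers from $\{0,\dots,B/2-1\}$, and let $g_i(b)$ be the label of the class of $b$. Fix a 0/1 vector $z_i^*$ that meets the single partition $\mathcal P_i$. Put $g_{i+3}=B/2-1-g_i$ and $z^*_{i+3}=z^*_i$.

\medskip
\emph{A system of four equations}. Let
\[
N=B^6,\qquad A=\sum_{i=0}^5B^i,\qquad G(b)=\sum_{i=0}^5B^ig_i(b),\qquad s_j^*(b)=\lfloor b/2^{m-j}\rfloor,
\]
where $b\in I$ and $0\le j\le m$. Note that $0<A<N$ and $0\le G(b)<N$. We introduce the following integer variables. Each variable $\xi$ has a \emph{profile} $\xi^*\in\mathbb Z^I$.

\begin{center}
\begin{tabular}{ll}
Variable & Entry of its profile at $b$\\ \hline
$p$ and $q$ & $b$\\
$a_j$ \ $(1\le j\le m)$ & $4s^*_{j-1}(b)-s^*_j(b)$\\
$y$ & $Nb+G(b)$\\
$y'$ & $Nb-G(b)$\\
$x_i$ \ $(0\le i\le5)$ & $g_i(b)+z_i^*(b)$\\
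$z$ & $z_0^*(b)$\\
$u$ & $Az_0^*(b)$\\
$u'$ & $(N-A)z_0^*(b)$
\end{tabular}
\end{center}

Every group will hold one value of each variable, and in a balanced solution these values will satisfy
\begin{align}
p+\sum_{j=1}^m4^{m-j}a_j&=0,\label{e1}\\
y+y'-2Np&=0,\label{e2}\\
Nq+\sum_{i=0}^5B^ix_i-y-u&=0,\label{e3}\\
u+u'-Nz&=0.\label{e4}
\end{align}
Denote the four left-hand sides by $E_1,\dots,E_4$. The profiles satisfy \eqref{e2} and \eqref{e4} at every $b$. They also satisfy \eqref{e1}, whose sum telescopes to $4^ms_0^*(b)-s_m^*(b)=-b$. On the profiles, $E_3$ equals $\sum_iB^i(z_i^*(b)-z_0^*(b))$, and every $z_i^*$ has $B/2$ ones. Hence each $E_e$, evaluated on the profiles and summed over $b\in I$, gives zero.

If every variable lies between the minimum and the maximum of its profile, then $|E_e|\le4B^7$ for all $e$; for $E_1$ we use $|a_j^*(b)|\le2^j$. Thus $|E_e|<D$, where $D=B^8$.

All non-zero coefficients in \eqref{e1}--\eqref{e4} are powers of two up to sign. Each of $p$, $y$ and $u$ occurs in two equations, with opposite signs, and every other variable occurs in one. Therefore
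\[
E_1+DE_2+D^2E_3+D^3E_4=\sum_\xi(c_\xi^+-c_\xi^-)\,\xi,
\]
where $c_\xi^+$ comes from the positive occurrence of $\xi$ and $c_\xi^-$ from the negative one, and a missing occurrence contributes 0. All the numbers $c_\xi^\pm$ belong to the list
\begin{equation}\label{list}
0;\quad 1,4,\dots,4^{m-1};\quad D,\,2ND;\quad D^2,D^2B,\dots,D^2B^6;\quad D^3,\,D^3N.
\end{equation}
This list has $m+12$ members. Each is zero or a power of two, and the largest is $B^{30}$.

\medskip
\emph{Reduction}. There are $B$ groups, indexed by $I$. For every variable $\xi$ and every integer $h$ with $\min\xi^*<h\le\max\xi^*$, create one set of $B$ items. It has
\[
k_{\xi,h}=|\{b\in I:\xi^*(b)\ge h\}|
\]
\emph{marked} items of weight $c_\xi^+$, and its other items have weight $c_\xi^-$. This gives $O(B^7)$ sets, each with at most two distinct weights, all taken from \eqref{list}. The construction takes polynomial time.

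Given a solution, let $\xi(b)$ be $\min\xi^*$ plus the number of marked items that group $b$ receives from the sets of $\xi$. The values of $\xi$ in any $k$ groups add up to at most
\[
k\min\xi^*+\sum_h\min\{k,k_{\xi,h}\},
\]
with equality for $k=B$. This expression is the sum of the $k$ largest entries of $\xi^*$. Hence $\xi\prec\xi^*$ in every solution. Conversely, any rearrangement $\xi$ of $\xi^*$ can be realized, independently for each variable: give the marked items of the set $(\xi,h)$ to the groups with $\xi(b)\ge h$.

The sets of $\xi$ contribute $c_\xi^+(\xi(b)-\min\xi^*)+c_\xi^-(\max\xi^*-\xi(b))$ to group $b$. The weight of that group is therefore
\begin{equation}\label{load}
C+E_1(b)+DE_2(b)+D^2E_3(b)+D^3E_4(b),
\end{equation}
where $C$ depends only on the instance. Every variable has the same total as its profile, so summing \eqref{load} over the groups gives $W=BC$. By (M1), the integers $E_e(b)$ have absolute value less than $D$. If \eqref{load} equals $C$, reduction modulo $D$ shows that $E_1(b)=0$, and repeating the argument gives $E_2(b)=E_3(b)=E_4(b)=0$. Consequently, a solution is balanced if and only if \eqref{e1}--\eqref{e4} hold in every group.

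\medskip
\emph{From a satisfying assignment to a balanced solution}. Let $z$ meet the three partitions. Set $u=Az$, $u'=(N-A)z$ and $x_i=g_i+z$, and let every other variable equal its profile. Since $z$ has $B/2$ ones, $z$, $u$ and $u'$ are rearrangements of their profiles. On each level set of $g_i$, the vectors $z$ and $z_i^*$ have equally many ones, so $x_i$ is a rearrangement of $x_i^*$. These vectors are thus realized by a solution, and they satisfy \eqref{e1}--\eqref{e4} in every group.

\medskip
\emph{From a balanced solution to a satisfying assignment}. Fix a balanced solution. We show in five steps that its vector $z$ meets the three partitions.

\emph{Step 1: $z$ is a 0/1 vector and $u=Az$}. By (M1), we have $z(b)\in\{0,1\}$, $0\le u(b)\le A$ and $0\le u'(b)\le N-A$. Equation \eqref{e4} forces $u(b)=0$ when $z(b)=0$, and $u(b)=A$ when $z(b)=1$.

\emph{Step 2: $p$ is a rearrangement of $(0,1,\dots,B-1)$}. In each group, define the integers
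\[
s_0=0,\qquad s_j=4s_{j-1}-a_j,\qquad \beta_j=s_j-2s_{j-1}\qquad(1\le j\le m).
\]
Equation \eqref{e1} says that $s_m=p$. Since $s_j=2s_{j-1}+\beta_j$ and $a_j=2s_{j-1}-\beta_j$, we have
\[
s_j^2+a_j^2=8s_{j-1}^2+2\beta_j^2.
\]
Multiply this identity by $8^{m-j}$, and sum over $j$ and over the groups. The terms in $s_j^2$ telescope, and we obtain
\begin{equation}\label{energy}
\|p\|^2+\sum_{j=1}^m8^{m-j}\|a_j\|^2=2\sum_{j=1}^m8^{m-j}\|\beta_j\|^2.
\end{equation}

The profiles satisfy \eqref{e1}, so \eqref{energy} holds for them too. In their case the recursion produces $s_j^*(b)$, and $\beta_j^*(b)$ is the $j$-th of the $m$ binary digits of $b$. Hence $\|\beta_j^*\|^2=\sum_b\beta_j^*(b)=B/2$.

Now $\beta_j$ is a fixed linear combination of $a_1,\dots,a_j$, and each of these vectors has the same total as its profile. Thus $\sum_b\beta_j(b)=B/2$. Every integer is at most its square, so $\|\beta_j\|^2\ge B/2$. The right-hand side of \eqref{energy} is therefore at least its value on the profiles. By (M2), each term on the left-hand side is at most its value on the profiles. All these inequalities must be equalities. In particular $\|p\|^2=\|p^*\|^2$, and (M2) shows that $p$ is a rearrangement of $p^*$.

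Renumbering the groups affects neither the equations nor the relations $\xi\prec\xi^*$. From now on we assume that $p(b)=b$.

\emph{Step 3: $y(b)=Nb+G(b)$}. Both $y^*$ and $(y')^*$ increase with $b$, because $0\le G(b)<N$. Majorization then gives, for each $h\in I$,
\[
\sum_{b\ge h}y(b)\le\sum_{b\ge h}y^*(b),\qquad \sum_{b\ge h}y'(b)\le\sum_{b\ge h}(y')^*(b).
\]
By \eqref{e2}, the two left-hand sides add up to $2N\sum_{b\ge h}b$, and so do the two right-hand sides. Both inequalities are tight for every $h$, which implies $y=y^*$.

\emph{Step 4: $x_i=g_i+z$ for $0\le i\le5$}. By Steps 1 and 3, equation \eqref{e3} reads
\[
Nq(b)+\sum_{i=0}^5B^ix_i(b)=Nb+\sum_{i=0}^5B^i\bigl(g_i(b)+z(b)\bigr).
\]
The numbers $g_i(b)+z(b)$ lie in $\{0,\dots,B/2\}$, and by (M1) so do the numbers $x_i(b)$. Reduce modulo $N=B^6$ and compare the digits in base $B$.

\emph{Step 5: $z$ meets the partitions}. Let $0\le i\le5$, let $h$ be an integer, and put $U=\{b:g_i(b)\ge h\}$. The profile $x_i^*=g_i+z_i^*$ is at least $h$ on $U$ and at most $h$ outside $U$. Its sum over $U$ is thus the sum of its $|U|$ largest entries. From $x_i\prec x_i^*$ and Step 4 we get
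\begin{equation}\label{upper}
\sum_{b\in U}z(b)\le\sum_{b\in U}z_i^*(b).
\end{equation}
Now let $i\le2$. The complement of $U$ is $\{b:g_{i+3}(b)\ge B/2-h\}$ and $z^*_{i+3}=z^*_i$, so \eqref{upper} also holds for the complement. Since $z$ and $z_i^*$ both have total $B/2$, inequality \eqref{upper} is tight. Subtracting the equalities for $h$ and $h+1$ shows that $z$ and $z_i^*$ have the same sum on each class of $\mathcal P_i$. Hence $z$ meets $\mathcal P_0$, $\mathcal P_1$ and $\mathcal P_2$, and the formula is satisfiable. $\Box$

\medskip
The next observation serves to measure the sharpness of Theorem 1. It adapts the parity argument of Eisenbrand and Shmonin \cite{ES}, which was applied to a relaxation of load balancing in \cite[Lemma 3]{BRVW}.

\medskip
\textbf{Observation 1}. The MINIMAX\_BSC can be solved in time $n^{O(d2^d)}$ times a polynomial in the input length.

Let $v_1,\dots,v_d$ be the distinct weights. The \emph{count vector} of a group records how many items of each weight it contains. Among the optimal solutions, take one that minimizes the sum of the squared norms of the count vectors.

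Suppose that two groups have different count vectors that agree modulo 2. Form a multigraph on $\{v_1,\dots,v_d\}$ with one edge, possibly a loop, for each set. The edge joins the weights of the two items that this set gives to the two groups. All degrees are even, so the edges can be oriented with in-degree equal to out-degree at every vertex. Give the item at the head of each edge to the first group, and the item at the tail to the second. Both groups now have the average of the two count vectors. The objective does not increase and the sum of squared norms decreases, a contradiction. Thus the groups form at most $2^d$ blocks, with equal count vectors within each block.

Enumerate the sizes $B_1,B_2,\dots$ of the non-empty blocks; there are at most $(B+1)^{2^d}$ choices. For each choice, run a dynamic program with one stage per set. A state is a matrix $(M_{ki})$, where $M_{ki}$ is the number of items of weight $v_i$ given so far to block $k$. A transition distributes the next set so that block $k$ gets $B_k$ of its items. There are at most $(n+1)^{d2^d}$ states per stage, and at most that many transitions from each state. Accept a final state if $B_k$ divides $M_{ki}$ for all $k$ and $i$, and give it the value $\max_k\sum_iv_iM_{ki}/B_k$. The optimal solution chosen above yields an accepted state whose value is the optimum.

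Conversely, every accepted state yields a solution of the same value. For block $k$, divide its items of weight $v_i$ into $M_{ki}/B_k$ bundles of $B_k$ items. Regard each item as an edge between its set and its bundle. This bipartite multigraph is $B_k$-regular, so by K\H{o}nig's theorem it decomposes, in polynomial time, into $B_k$ perfect matchings. Each matching is a group with one item from each set and with weight $\sum_iv_iM_{ki}/B_k$. $\Box$

\medskip
The Exponential Time Hypothesis (ETH) implies, by the sparsification lemma \cite{IPZ}, that 3-SAT with $\mu$ clauses cannot be solved in time $2^{o(\mu)}$. Reductions below are polynomial-time many-one reductions to the decision version of the problem.

\medskip
\textbf{Theorem 2}. Assume the ETH.
\begin{itemize}
\item[(a)] The MINIMAX\_BSC cannot be solved in time $2^{o(2^d)}(n+W)^{O(1)}$, nor in time $(n+W)^{o(2^d/d)}$, even on the instances of Theorem 1.
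\item[(b)] No reduction from 3-SAT produces instances with $d\le\log_2\mu-3\log_2\log_2\mu$ for all large $\mu$.
\item[(c)] If $f(n)=o(\log n)$, the problem restricted to $d\le f(n)$ is not NP-hard.
\end{itemize}

\textbf{Proof}. The instances constructed in Theorem 1 have $n+W=\mu^{O(1)}$ and $d\le\log_2\mu+17$. Hence $2^d=O(\mu)$. Since $2^d/d$ is non-decreasing on the positive integers, also $2^d/d=O(\mu/\log\mu)$. Either running time in (a) would be $2^{o(\mu)}$.

Any reduction from 3-SAT outputs an instance of length $\mu^{O(1)}$, which Observation 1 solves in time $2^{O(d2^d\log\mu)}$. The exponent is $O(\mu/\log\mu)$ in case (b). In case (c) we have $d=o(\log\mu)$, and the exponent is $\mu^{o(1)}$. Both contradict the ETH. $\Box$

\medskip
Part (c) cannot be extended. For every fixed $\varepsilon>0$, the problem is strongly NP-hard with $d\le\varepsilon\log_2n$. To see this, add sets of zeros to the instance of Theorem 1 until $n\ge2^{(m+12)/\varepsilon}$, a bound that is polynomial in $\mu$.

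\section{Evaluation of the greedy heuristic}\label{s3}

The heuristic of \cite{VP} treats the sets one at a time and gives heavier items to lighter groups. Its authors report that it performs better when the sets are taken in non-increasing order of range. With that order it is exact on a class of instances very close to those of Theorem 1. The argument combines Ryser's greedy construction of 0/1 matrices with the use of divisibility in \cite{CGJ}.

\medskip
\textbf{Observation 2}. Suppose that every set has at most two distinct weights and that, of any two positive ranges, one divides the other. Then the heuristic, applied in non-increasing order of range, returns an optimal solution.

Subtracting the smallest weight of a set from all its items changes every group by the same amount. We may therefore assume that set $t$ has weights $0$ and $r_t$, and ignore the sets of range 0. For a vector $X$ of group weights and a real number $h$, put $F_h(X)=\sum_b\max\{X_b-h,0\}$.

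Let $H$ and $X$ be the vectors of accumulated weights of the heuristic and of an optimal solution after the same number of sets. We prove by induction that $F_h(H)\le F_h(X)$ for all $h$. Initially $H=X=0$.

Let the next set have $k$ items of weight $r$, and let $H'$ and $X'$ be the new vectors. All entries of the four vectors are multiples of $r$. The vector $X'$ is at least $X$, and it is obtained by adding $r$ to all entries of $X$ and then subtracting $r$ from $B-k$ of them. Hence
\[
F_h(X')\ge\max\{F_h(X),\;F_{h-r}(X)-(B-k)r\}.
\]
Let $h$ be a multiple of $r$. If the $k$ lightest groups of $H$ all weigh at most $h-r$, then $F_h(H')=F_h(H)$. Otherwise the other $B-k$ groups all weigh at least $h$, and $F_h(H')=F_{h-r}(H)-(B-k)r$. In both cases the induction hypothesis gives $F_h(H')\le F_h(X')$. Both sides are affine in $h$ between consecutive multiples of $r$, so the inequality holds for all $h$.

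After the last set, take $h$ equal to the optimum. Then $F_h(X)=0$, so $F_h(H)=0$ and the heuristic solution is optimal. $\Box$

\medskip
In particular, the problem is solvable in polynomial time if each set consists of zeros and copies of a single power of two. In the instances of Theorem 1, all ranges are powers of two except for three values, those of the sets of $p$, $y$ and $u$. These three values suffice to pass from a problem that the heuristic solves exactly to a strongly NP-hard one.

\section{Conclusions}\label{s4}

We have shown that the MINIMAX\_BSC is strongly NP-hard with $\log_2B+12$ distinct weights, all zero or powers of two. A formula with $\mu$ clauses can be encoded with $\log_2\mu+17$ weights, and under the ETH no polynomial-time reduction can save more than $O(\log\log\mu)$ of them.

The reduction concerns the existence of a balanced solution, so it also applies to maximizing the weight of the lightest group and to the complete mixability of matrices \cite{Haus}. After the items of weight zero are deleted, it shows that makespan scheduling on identical machines with bag constraints \cite{DW} is strongly NP-hard when the processing times are logarithmically many powers of two.

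Without the constraint of one item per set, $n^{O(d)}$ operations suffice. With it, the exponent $O(d2^d)$ is attainable and, under the ETH, the exponent $o(2^d/d)$ is not. We leave open the remaining factor of order $d^2$ between these two bounds.

\begin{thebibliography}{99}

\bibitem{Behrend} F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. \emph{Proc. Natl. Acad. Sci. USA} 32:331--332, 1946.

\bibitem{Brusco} M. J. Brusco, H. F. K\"ohn and D. Steinley. Exact and approximate methods for a one-dimensional minimax bin-packing problem. \emph{Ann. Oper. Res.} 206:611--626, 2013.

\bibitem{BRVW} M. Buchem, L. Rohwedder, T. Vredeveld and A. Wiese. Additive approximation schemes for load balancing problems. arXiv:2007.09333, 2020.

\bibitem{CH} Z.-L. Chen and N. G. Hall. Class symmetry in multidimensional matching: complexity and approximability. arXiv:2612.24779, 2026.

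\bibitem{CD} M. Chrobak and C. D\"urr. Reconstructing polyatomic structures from discrete X-rays: NP-completeness proof for three atoms. \emph{Theoret. Comput. Sci.} 259:81--98, 2001.

\bibitem{CGJ} E. G. Coffman, M. R. Garey and D. S. Johnson. Bin packing with divisible item sizes. \emph{J. Complexity} 3:406--428, 1987.

\bibitem{CY} E. G. Coffman and M. Yannakakis. Permuting elements within columns of a matrix in order to minimize maximum row sum. \emph{Math. Oper. Res.} 9:384--390, 1984.

\bibitem{DW} S. Das and A. Wiese. On minimizing the makespan when some jobs cannot be assigned on the same machine. In \emph{Proc. ESA}, 2017.

\bibitem{DGM} C. D\"urr, F. Gui\~nez and M. Matamala. Reconstructing 3-colored grids from horizontal and vertical projections is NP-hard: a solution to the 2-atom problem in discrete tomography. \emph{SIAM J. Discrete Math.} 26:330--352, 2012.

\bibitem{ES} F. Eisenbrand and G. Shmonin. Carath\'eodory bounds for integer cones. \emph{Oper. Res. Lett.} 34:564--568, 2006.

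\bibitem{GJ} M. R. Garey and D. S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem{Haus} U.-U. Haus. Bounding stochastic dependence, complete mixability of matrices, and multidimensional bottleneck assignment problems. arXiv:1407.6475, 2014.

\bibitem{IPZ} R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.} 63:512--530, 2001.

\bibitem{JOP} K. Jansen, F. Ohnesorge and L. Pirotton. A tight double-exponential lower bound for high-multiplicity bin packing. In \emph{Proc. ICALP}, LIPIcs 374, article 116, 2026.

\bibitem{KLMPS} \L. Kowalik, A. Lassota, K. Majewski, M. Pilipczuk and M. Soko\l owski. Detecting points in integer cones of polytopes is double-exponentially hard. In \emph{Proc. SOSA}, 2024.

\bibitem{MOA} A. W. Marshall, I. Olkin and B. C. Arnold. \emph{Inequalities: Theory of Majorization and Its Applications}. 2nd edition, Springer, 2011.

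\bibitem{VP} M. Vil\`a and J. Pereira. A note on ``Exact and approximate methods for a one-dimensional minimax bin-packing problem''. arXiv:1402.1616, 2014.

\end{thebibliography}

\end{document}
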